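# Minimum-Information Estimation of Many Independent Gauss-Markov Processes: A Cube-Root Law and an Uncomputable Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ independent copies of an $n$-dimensional Gauss-Markov process, observed over a finite horizon by one linear sensor with a gain budget of one unit per copy. The gain is scheduled to minimize a weighted sum of the Kalman-Bucy mean-square error and the mutual information. We ask how the optimal cost per copy behaves as $k\to\infty$. Joint sensing improves on separate sensing by a factor of at most $2n^{1/3}$, and this order is attained when unstable sources are allowed. Furthermore, no algorithm that receives rational problem data, with $n$ part of the input, approximates the limiting cost within a constant factor, or within any computable factor $n^{o(1)}$. This holds even for stable sources with nonsingular process noise. The proof is a reduction from the theorem MIP\* = RE.

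## I. Introduction

This paper concerns the sensor gain control problem of Zinage, Tanaka and Ugrinovskii [1]. A Gauss-Markov process is observed in white noise through an adjustable gain of bounded Frobenius norm, and the designer pays both for the filtering error and for the information carried by the observation. The scalar problem is solved in [1] by a gain that switches at most twice.

The information term stands for a data rate. In information theory, rates are normally measured per copy over a long block of independent copies. It is therefore natural to ask whether independent sources can be sensed more cheaply together than apart, and what the cost per source becomes for long blocks. For a memoryless source, the classical rate-distortion function of a block is the sum of the single-copy functions, so one might expect a similar formula here.

In the literature, the stationary problem without a gain bound is reduced to a semidefinite program in [2]. A spectral-norm bound is treated in [3], where a semidefinite relaxation is proposed. Convex programs for continuous-time sensor scheduling without an information cost appear in [4], and NP-hardness of sensor selection for Kalman filtering is studied in [5]. Uncomputability is known for the capacity of channels with memory [6], for network coding [7], and recently for Gaussian network capacity [8]. Those results optimize over general codes. Here there is a single linear sensor, and every design is evaluated by one Riccati equation. We are not aware of earlier work on the many-copy version of [1].

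*Main contributions:* Let $J_k$ be the optimal cost per copy when $k$ copies share their gain budgets, and let $J_\infty$ be its limit. We first show that the supremum of $J_1/J_\infty$ over all $n$-dimensional problems, stable or not, is of order $n^{1/3}$. We then show that no algorithm approximates $J_\infty$ in all dimensions within a computable factor $n^{o(1)}$, even for stable sources. Consequently, no computable block length and no hierarchy of computable relaxations always comes within such a factor. The second result uses the theorem of Ji, Natarajan, Vidick, Wright and Yuen [9] and the parallel repetition theorem of Dinur, Steurer and Vidick [10]. Our encoding of a game is a matrix version of the one by Arora, Babai, Stern and Sweedyk [11], with rank in place of sparsity.

Section II formulates the problem, and Section III collects properties of the cost. Sections IV and V contain the two main theorems. Section VI lists open questions.

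Notation: Random variables are bold, and logarithms are natural. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. For a $k\times k$ matrix, $\operatorname{tr}R=\frac1k\operatorname{Tr}R$ and $\|R\|_2^2=\operatorname{tr}(R^\top R)$. For a process on $[0,T]$, $\|\mathbf x\|^2=\int_0^T\mathbb E|\mathbf x_t|^2dt$.

## II. Joint Sensor Design and Problem Statement

A *source* is an $\mathbb R^n$-valued process
$$d\mathbf x_t=A\mathbf x_tdt+Bd\mathbf w_t,\qquad \mathbf x_0\sim\mathcal N(0,X_0),\quad t\in[0,T],\tag{1}$$
where $\mathbf w$ is a standard Wiener process and the pair $(A,B)$ of $n\times n$ matrices is controllable. Stack $k$ independent copies into $\mathbf x^{(k)}_t\in\mathbb R^n\otimes\mathbb R^k$. The sensor output is
$$d\mathbf y_t=C_t\mathbf x^{(k)}_tdt+d\mathbf v_t,$$
where $C_t\in\mathbb R^{nk\times nk}$ is deterministic and measurable, and $\mathbf v$ is an independent standard Wiener process. With $U_t=C_t^\top C_t$, the filtering error covariance starts at $X_0\otimes I$ and obeys
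$$\dot X_t=(A\otimes I)X_t+X_t(A\otimes I)^\top-X_tU_tX_t+BB^\top\otimes I.\tag{2}$$

### A. Performance Criteria

The two criteria, normalized per copy, are
$$D(U)=\frac1k\int_0^T\operatorname{Tr}X_t\,dt,\qquad \mathcal I(U)=\frac1k\int_0^T\operatorname{Tr}(U_tX_t)\,dt.\tag{3}$$
The first is the mean-square error. By Duncan's theorem [12], the second is $2/k$ times the mutual information between the paths of $C\mathbf x^{(k)}$ and $\mathbf y$.

### B. Problem Statement

Fix $\alpha>0$ and put $J(U)=D(U)+\alpha\mathcal I(U)$. A gain is *admissible* if $U_t\succeq0$ and $\operatorname{Tr}U_t\le k$ for all $t$. Define
$$J_k=\inf_{U\text{ admissible}}J(U),\qquad J_\infty=\lim_{k\to\infty}J_k=\inf_kJ_k.$$
Block-diagonal gains show that $kJ_k$ is subadditive, which gives the existence of the limit and the last equality. An *instance* is a tuple $(A,B,X_0,\alpha,T)$.

**Remark 1.** The value $J_1$ is that of the problem in [1]. Moreover, $k^2J_k$ is the value of the same problem for the instance $(A\otimes I,\sqrt k\,B\otimes I,kX_0\otimes I,k\alpha,T)$.

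## III. Properties of the Cost

### A. Operator form

We extend these definitions to centered Gaussian processes with $\|\mathbf x\|<\infty$. Write $\mathbf x_t=F_t\boldsymbol\theta$, where $\boldsymbol\theta$ is a finite or infinite sequence of independent standard normal variables. Set
$$\Gamma_t=\int_0^t(F_s\otimes I)^\top U_s(F_s\otimes I)\,ds.$$
This operator is positive and of trace class. The usual Gaussian conditioning formulas give
$$X_t=(F_t\otimes I)(I+\Gamma_t)^{-1}(F_t\otimes I)^\top,\qquad k\,\mathcal I(U)=\log\det(I+\Gamma_T).\tag{4}$$
The following facts hold for all bounded gains, admissible or not.

- $D$ is convex in $U$. The covariance $X_t$ is nonincreasing in $U$, and $\mathcal I$ is nondecreasing.
- $D(\lambda U)\le D(U)/\lambda$ for $0<\lambda\le1$.
- Revealing some coordinates of $\boldsymbol\theta$ to the estimator compresses $\Gamma_t$ to the remaining coordinates. This increases neither $X_t$ nor the log-determinant.
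- Appending zero coordinates to $\mathbf x$ does not change $J_k$.

### B. Continuity and realization

The next bound does not depend on the number of copies.

**Lemma 1.** Let $\mathbf x,\mathbf x'$ be jointly Gaussian processes in $\mathbb R^n$ with norms at most $M$. For every $k$ and every admissible $U$, their costs differ by at most $2M(1+\alpha+M^2)\|\mathbf x-\mathbf x'\|$.

*Proof.* Put $\varepsilon=\|\mathbf x-\mathbf x'\|$. Since $\|U_s\|_1\le k$,
$$\|\Gamma_t-\Gamma_t'\|_1\le k\int_0^T\|F_s-F_s'\|_F(\|F_s\|_F+\|F_s'\|_F)\,ds\le2kM\varepsilon.$$
On positive operators, $\log\det(I+\Gamma)$ and $(I+\Gamma)^{-1}$ are $1$-Lipschitz in the trace norm. Hence the values of $\mathcal I$ differ by at most $2M\varepsilon$, and
$$\tfrac1k|\operatorname{Tr}X_t-\operatorname{Tr}X_t'|\le2M\varepsilon\|F_t\|_F^2+\|F_t-F_t'\|_F(\|F_t\|_F+\|F_t'\|_F).$$
Integration over $t$ completes the proof. ∎

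**Lemma 2.** Let $\mathbf q_t\in\mathbb R^n$ solve an equation of the form (1), not necessarily controllable, and let $H$ have full row rank. Then $(H\mathbf q_t,0)\in\mathbb R^n$ is a limit in $\|\cdot\|$ of sources with rational $A,B,X_0$ and nonsingular $B$. If the drift matrix of $\mathbf q$ is nilpotent, then $A$ can be taken Hurwitz.

*Proof.* Complete $H$ to an invertible matrix by adding rows $H'$. The process $(H\mathbf q_t,\varepsilon H'\mathbf q_t)$ tends to $(H\mathbf q_t,0)$ as $\varepsilon\to0$. It solves an equation of the form (1) whose drift matrix is similar to that of $\mathbf q$.

Fix $\varepsilon$ and write the initial state as $\Sigma\boldsymbol\theta$ with $\boldsymbol\theta$ finite. The solution depends continuously on $(A,B,\Sigma)$, so we may perturb these to rational matrices with $B$ nonsingular. In the nilpotent case, first subtract a small positive multiple of $I$ from the drift. ∎

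## IV. Largest Saving from Joint Sensing

Our first main result determines the order of the saving.

**Theorem 1.** Every $n$-dimensional instance satisfies $J_1\le2n^{1/3}J_\infty$. Conversely, there is a universal $c>0$ such that, for every $n$, some $n$-dimensional instance, with $A$ not required to be stable, satisfies $J_1\ge cn^{1/3}J_\infty$.

*Proof.* The two statements are established in Sections IV-A and IV-B. ∎

Controllability gives $J_1\ge D(I)>0$, so the theorem also shows that $J_\infty>0$.

### A. Upper bound

Let $U$ be admissible for $k$ copies, and let $\bar U_t$ be the average of its $k$ diagonal $n\times n$ blocks. Then $\operatorname{Tr}\bar U_t\le1$. The gain $\bar U\otimes I$ is the average of the conjugates of $U$ under signed permutations of the copies. These conjugations preserve $D$, so convexity gives $D(\bar U)\le D(U)$.

For every $\lambda>0$, monotonicity and (3) also give
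$$\lambda D(\lambda I)=\mathcal I(\lambda I)\le\mathcal I(U+\lambda I)\le\mathcal I(U)+\lambda D(U).\tag{5}$$

*Case A: $\alpha\le n^{2/3}$.* Use the single-copy gain $\lambda\bar U\preceq\lambda I$ with $\lambda=n^{-1/3}$. By (5),
$$J_1\le D(U)/\lambda+\alpha\mathcal I(U)+\alpha\lambda D(U)\le2n^{1/3}J(U).$$

*Case B: $\alpha>n^{2/3}$.* Use $\lambda I$ with $\lambda=1/\max(n,\alpha)$. By (5),
$$J_1\le(1+\alpha\lambda)D(\lambda I)\le2\big(D(U)+\max(n,\alpha)\,\mathcal I(U)\big)\le2n^{1/3}J(U).$$

Taking the infimum over $U$ and $k$ proves the bound.

### B. Lower bound

We construct a process whose useful signal shares a coordinate with clutter. The clutter carries much information under steady observation and little under short, strong bursts.

For integers $\rho,k\ge1$, set
$$T=\rho,\qquad\alpha=\rho^2,\qquad m=\rho^3,\qquad V=\rho^5.$$
Let $\mathbf a,\mathbf b$ be stationary Ornstein-Uhlenbeck processes with covariance $Ve^{-2V|t-s|}$, and let $\boldsymbol\xi\sim\mathcal N(0,I_m)$, all independent. Let $\phi_t\in\mathbb R^m$ have entries $\sqrt2\cos(2\pi jkt)$ for $j=2,\dots,m+1$. Define
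$$\boldsymbol\chi_t=\mathbf a_t\cos2\pi kt+\mathbf b_t\sin2\pi kt,\qquad \mathbf x_t=\big(\boldsymbol\chi_t+e^t\phi_t^\top\boldsymbol\xi,\ \rho e^t\boldsymbol\xi\big).\tag{6}$$

*1) One copy.* Take any admissible single-copy gain. Put $u_t=(U_t)_{11}\le1$ and $\gamma=\int_0^Tu_tdt$.

First reveal $\boldsymbol\xi$. The covariance operator of $\boldsymbol\chi$ on $L^2[0,T]$ has norm at most $\int_{\mathbb R}Ve^{-2V|t|}dt=1$. The compressed $\Gamma_T$ therefore has norm at most $1$, and its trace is $V\gamma$. Since $\log(1+z)\ge z/2$ on $[0,1]$, we get $\mathcal I\ge V\gamma/2$.

Now reveal $\mathbf a,\mathbf b$ instead. Since $|\phi_t|^2\le2m$, the posterior precision of $\boldsymbol\xi$ at time $t$ has trace at most
$$m+\int_0^te^{2s}(4mu_s+2\rho^2)\,ds.$$
A positive definite $m\times m$ matrix satisfies $\operatorname{Tr}Z^{-1}\ge m^2/\operatorname{Tr}Z$. Thus $\operatorname{Tr}X_t\ge\rho^5/w_t$, where
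$$w_t=e^{-2t}+\int_0^te^{-2(t-s)}(4u_s+2/\rho)\,ds.$$
We have $\int_0^Tw_tdt\le2+2\gamma$, so Jensen's inequality yields $D\ge\rho^7/(2+2\gamma)$. The cost is therefore at least $\frac{\rho^7}{2}\big(\frac1{1+\gamma}+\gamma\big)$. Whatever the value of $k$ in (6),
$$J_1\ge\rho^7/2.\tag{7}$$

*2) Many copies.* Divide every unit interval into $k$ equal slots. During the $i$th slot, spend the whole budget $k$ on the first coordinate of copy $i$.

In that coordinate, freeze $e^t,\mathbf a_t,\mathbf b_t$ at the start $t'$ of each slot. This changes $\mathbf x$ by $o(1)$ in norm as $k\to\infty$, while $\|\mathbf x\|$ stays bounded. By Lemma 1 the cost changes by $o(1)$.

The trigonometric functions in (6) are orthogonal on each slot. For the frozen process, a slot is therefore equivalent to observing $e^{t'}\boldsymbol\xi$, $\mathbf a_{t'}/\sqrt2$ and $\mathbf b_{t'}/\sqrt2$ in independent standard noise.

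At time $t\ge2$, every copy has a completed slot with $t'\ge t-2$. Hence the error covariance of $e^t\boldsymbol\xi$ is at most $e^4I$. For $t<2$ the prior gives the same bound. Consequently,
$$D\le\rho\,(V+2me^4+\rho^2me^4)\le(1+3e^4)\rho^6,$$
$$\mathcal I\le m\log(1+\rho e^{2\rho})+2\rho\log(1+V)\le5\rho^4.$$
Since $6+3e^4<170$, the process (6) satisfies $J_k\le170\rho^6$ when $k$ is large.

*3) Realization.* The process (6) is a full-row-rank linear image of a time-invariant state of dimension $3m+2$. This state consists of $e^t\boldsymbol\xi$, one growing oscillator for each entry of $\phi_t$, and one damped, noise-driven oscillator for $\boldsymbol\chi$.

For $n\ge5$, take $\rho=\lfloor((n-2)/3)^{1/3}\rfloor$ and pad the state with zeros. By (7) and Lemmas 1 and 2, some $n$-dimensional source has $J_1/J_\infty\ge\rho/400$. For $n<5$ it suffices that $J_1\ge J_\infty$.

## V. Uncomputability of the Limiting Cost

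Our second main result is the following.

**Theorem 2.** Let $g$ be a computable function from the positive integers to themselves with $g(n)=n^{o(1)}$. There is no algorithm that, for every rational instance with $A$ Hurwitz and $B$ nonsingular, returns a rational number $\hat J$ with
$$J_\infty\le\hat J\le g(n)J_\infty.$$

*Proof.* Section V-A turns a Turing machine into linear equations for a family of projection matrices. Sections V-B and V-C turn these equations into a static sensing problem. Section V-D realizes that problem by a source and shows that $\hat J$ would decide whether the machine halts. ∎

### A. Projection games

In a *game*, two players receive questions $(u,v)$ drawn from a rational distribution $\mu$ on a finite set. They return answers $(a,b)$ from finite sets, and a fixed rule accepts or rejects. The *entangled value* is
$$\omega^*=\sup\ \mathbb E_{(u,v)\sim\mu}\sum_{(a,b)\text{ accepted}}\psi^*(E_{ua}\otimes E_{vb})\psi.$$
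The supremum is over finite-dimensional unit vectors $\psi$ and positive semidefinite matrices with $\sum_aE_{ua}=I$ and $\sum_bE_{vb}=I$. By Naimark dilation, it is unchanged if these matrices must be orthogonal projections. We regard the two question sets as disjoint, and call the pairs in the support of $\mu$ *edges*.

In a *projection game*, the answers on an edge are accepted exactly when $b=\pi_{uv}(a)$, for a given map $\pi_{uv}$. The answer sets may depend on the question, with any other answer rejected. Taking $\psi=k^{-1/2}\sum_ie_i\otimes e_i$ shows that
$$\omega^*\ge\mathbb E_{(u,v)}\sum_a\operatorname{tr}(E_{ua}E_{v,\pi_{uv}(a)})\tag{8}$$
for all real positive semidefinite $k\times k$ matrices with $\sum_aE_{ua}\preceq I$ and $\sum_bE_{vb}\preceq I$.

We call a projection game *satisfiable* if, for some $k$, there are real $k\times k$ orthogonal projections such that on every edge
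$$\sum_aP_{ua}=I,\qquad\sum_bP_{vb}=I,\qquad\sum_{a:\pi_{uv}(a)=b}P_{ua}=P_{vb}\quad\text{for all }b.\tag{9}$$
Number the unknowns by $j=1,\dots,p$ and the equations by $i=1,\dots,\ell$. Then (9) reads
$$\sum_jL_{ij}P_j=\beta_iI,\qquad L_{ij}\in\{0,\pm1\},\quad\beta_i\in\{0,1\}.$$

We use two known theorems.

**Theorem 3 ([9, Sec. 12.2]).** An algorithm maps each Turing machine $\mathcal M$ to a game with the following properties. If $\mathcal M$ does not halt on the empty input, then $\omega^*\le1/2$. If it halts, there are orthogonal projections $E_{xa},E_{yb}$ on one nonzero finite-dimensional complex space, summing to $I$ for each question, such that on every edge $(x,y)$ the matrices $E_{xa}$ and $E_{yb}$ commute and have product zero whenever $(a,b)$ is rejected.

The halting case is the perfect projective, consistent and commuting strategy of [9, Def. 5.11], restricted to the support of its reduced state.

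**Theorem 4 ([10, Thm. 1]).** There are universal $c_0,c_1>0$ such that every projection game satisfies
$$\omega^*(\mathcal G^{\otimes r})\le\big(1-c_0(1-\omega^*(\mathcal G))^{c_1}\big)^{r/2}.$$
Here $\mathcal G^{\otimes r}$ consists of $r$ independent rounds played simultaneously, all of which must be won.

The next consequence is known in essentially this form (see [13]). We prove the version we need.

**Lemma 3.** From $\mathcal M$ and $r\ge1$, one can compute a projection game in which each player's question is uniform on a set of size $N$. The game is satisfiable if $\mathcal M$ halts, and has $\omega^*<1/(64\cdot8^r)$ otherwise. Moreover, $N,p,\ell\le S^r$, where $S$ depends only on $\mathcal M$.

*Proof.* Draw an edge $(x,y)$ of the game in Theorem 3. The first player receives $(x,y)$ and must return an accepted pair $(a,b)$. The second receives $x$ or $y$ with equal probability and must return the matching component. This is a projection game.

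If $\mathcal M$ halts, the projections $E_{xa}E_{yb}$, $E_{xa}$ and $E_{yb}$ satisfy (9). They become real on identifying $\mathbb C$ with $\mathbb R^2$.

Suppose $\mathcal M$ does not halt, and that a strategy consisting of projections loses the new game with probability $\delta$. Let $G^{xy}_a$ be the first player's projections summed over $b$. Let $H^x_a,H^y_b$ be the second player's projections. Then
$$\mathbb E\sum_a|(G^{xy}_a\otimes I-I\otimes H^x_a)\psi|^2\le4\delta,\qquad \mathbb E\sum_{(a,b)\text{ rejected}}|(G^{xy}_a\otimes H^y_b)\psi|^2\le2\delta.$$
In the original game, let the first player privately draw $y'\sim\mu(\cdot\,|x)$ and use $G^{xy'}$, and let the second use $H^y$. The first estimate gives
$$\mathbb E\sum_a|((G^{xy}_a-G^{xy'}_a)\otimes I)\psi|^2\le16\delta.$$
By the second estimate and the triangle inequality, this strategy loses with probability at most $(4+\sqrt2)^2\delta\le30\delta$. Hence $\delta\ge1/60$.

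Next, let $N_0$ be a common denominator of the marginal probabilities. Split each question of probability $i/N_0$ into $i$ clones, and give each player an independent uniform clone of the question drawn. Both marginals become uniform on $N_0$ questions, and satisfiability is preserved. The value does not increase, since the players could have chosen the clones privately.

Finally, repeat the game $c_2r$ times, where $c_2$ is a sufficiently large universal integer. Tensor products of projections preserve (9), and Theorem 4 gives the bound on $\omega^*$. ∎

From now on, fix such a game and put $\kappa=2^r$.

### B. Low-rank solutions

A solution of (9) by projections has total rank $2Nk$. The next lemma extracts a strategy from any approximate solution of comparable rank and norm. The matrices need not be symmetric.

**Lemma 4.** Suppose that $R_1,\dots,R_p\in\mathbb R^{k\times k}$ satisfy
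$$\sum_j\operatorname{rank}R_j\le\kappa Nk,\qquad\sum_j\|R_j\|_2^2\le\kappa N,\qquad\sum_i\Big\|\sum_jL_{ij}R_j-\beta_iI\Big\|_2\le\frac14.$$
Then $\omega^*\ge1/(64\kappa^3)$.

*Proof.* Let $\Pi_{ua}$ be the orthogonal projection onto the row space of $R_{ua}$, and $\Pi_{vb}$ the one onto the column space of $R_{vb}$. Thus
$$R_{ua}\Pi_{ua}=R_{ua},\qquad\Pi_{vb}R_{vb}=R_{vb}.$$
Let $Q_u$ be the spectral projection of $\sum_a\Pi_{ua}$ for the interval $[0,2\kappa]$, and define $Q_v$ in the same way. The marginals are uniform, so the rank bound and Markov's inequality give
$$\mathbb E\operatorname{tr}(Q_uQ_v)\ge1-\mathbb E\operatorname{tr}(I-Q_u)-\mathbb E\operatorname{tr}(I-Q_v)\ge\tfrac12.\tag{10}$$

Fix an edge, write $\pi=\pi_{uv}$, and consider
$$z_{uv}=\sum_a\operatorname{tr}(R_{ua}Q_uQ_v\Pi_{v,\pi(a)}).$$
Replacing $\sum_{a:\pi(a)=b}R_{ua}$ by $R_{vb}$ for each $b$ turns this into
$$\sum_b\operatorname{tr}(R_{vb}Q_uQ_v\Pi_{vb})=\sum_b\operatorname{tr}(R_{vb}Q_uQ_v).$$
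Replacing $\sum_bR_{vb}$ by $I$ then gives $\operatorname{tr}(Q_uQ_v)$. Each equation of (9) has been used at most once, and $|\operatorname{tr}(ZW)|\le\|Z\|_2$ for every contraction $W$. The total error is therefore at most $1/4$, and (10) gives $\mathbb Ez_{uv}\ge1/4$.

Insert $R_{ua}=R_{ua}\Pi_{ua}$ and apply the Cauchy-Schwarz inequality with $\mathbb E\sum_a\|R_{ua}\|_2^2\le\kappa$. We obtain
$$\frac1{16\kappa}\le\mathbb E\sum_a\|\Pi_{ua}Q_uQ_v\Pi_{v,\pi(a)}\|_2^2=\mathbb E\sum_a\operatorname{tr}\big(Q_u\Pi_{ua}Q_u\cdot Q_v\Pi_{v,\pi(a)}Q_v\big).$$
The matrices $E_{ua}=Q_u\Pi_{ua}Q_u/(2\kappa)$ and $E_{vb}=Q_v\Pi_{vb}Q_v/(2\kappa)$ satisfy the conditions of (8), which proves the claim. ∎

### C. A static sensing problem

Let $\sigma=2^h$ be the least power of two with $\sigma\ge144\kappa N\ell^2p$. Take independent standard normal vectors $\boldsymbol\xi\in\mathbb R^\ell$ and $\boldsymbol\eta,\boldsymbol\zeta\in\mathbb R^p$. Define $2p$ scalar *views* and a *target* by
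$$\mathbf f_j=\sigma(L^\top\boldsymbol\xi)_j+\sigma\boldsymbol\eta_j,\qquad\mathbf f_j'=\sigma\boldsymbol\eta_j+\boldsymbol\zeta_j,\qquad\mathbf s=\sigma\beta^\top\boldsymbol\xi.\tag{11}$$
Each has variance at most $\sigma^2(\ell+1)\le\sigma^3-1$. The vector $\boldsymbol\xi$ will enforce the linear equations, $\boldsymbol\eta$ the rank bound, and $\boldsymbol\zeta$ the norm bound of Lemma 4.

With $k$ copies, each variable in (11) becomes a vector in $\mathbb R^k$. A *design* is a family of positive semidefinite $k\times k$ matrices $C_j,C_j'$. It produces observations $\mathbf y_j,\mathbf y_j'$ of $C_j\mathbf f_j,C_j'\mathbf f_j'$ in independent standard noise. Let $d$ be $1/k$ times the minimum mean-square error for $\mathbf s$. Let $\iota$ be $2/k$ times the mutual information between the views and the observations.

**Lemma 5.** If the game is satisfiable, some design consisting of projections has $d+2\iota/h\le24N$. If $\omega^*<1/(64\kappa^3)$, then every design, for every $k$, has $d+2\iota/h>\kappa N$.

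*Proof.* Consider a linear estimator $\sum_j(K_j\mathbf y_j-K_j'\mathbf y_j')$, and put $R_j=K_jC_j$ and $R_j'=K_j'C_j'$. By independence, its error per copy equals
$$\sigma^2\sum_i\Big\|\sum_jL_{ij}R_j-\beta_iI\Big\|_2^2+\sum_j\Big(\sigma^2\|R_j-R_j'\|_2^2+\|R_j'\|_2^2+\|K_j\|_2^2+\|K_j'\|_2^2\Big).\tag{12}$$

*Case A: the game is satisfiable.* Take $C_j=C_j'=K_j=K_j'=P_j$. Since $\sum_j\operatorname{tr}P_j=2N$, equation (12) gives $d\le6N$. Information is subadditive over observations with independent noises, so $\iota\le4N\log\sigma^3\le9Nh$. This proves the first statement.

*Case B: $\omega^*<1/(64\kappa^3)$.* Suppose that some design has $d+2\iota/h\le\kappa N$. Take the optimal estimator, which is linear. Revealing $\boldsymbol\xi$ and $\boldsymbol\zeta$ gives
$$\iota\ge\sum_j\operatorname{tr}\log\big(I+\sigma^2(C_j')^2\big).$$
Let $\Theta_j$ be the spectral projection of $(C_j')^2$ for $[1/\sigma,\infty)$, and put $\tilde R_j=R_j'\Theta_j$. Since $\log\sigma\ge h/2$,
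$$\frac1k\sum_j\operatorname{rank}\tilde R_j\le\frac{\iota}{\log\sigma}\le\kappa N,\qquad\sum_j\|\tilde R_j\|_2^2\le d\le\kappa N.$$

Also $\|\tilde R_j-R_j'\|_2\le\sigma^{-1/2}\|K_j'\|_2$. Together with (12), this gives
$$\Big(\sum_j\|\tilde R_j-R_j\|_2^2\Big)^{1/2}\le2\sqrt{\kappa N/\sigma}.$$
The operator norm of $L$ is at most $\sqrt{\ell p}$. Using (12) once more,
$$\sum_i\Big\|\sum_jL_{ij}\tilde R_j-\beta_iI\Big\|_2\le\sqrt\ell\,\bigg(\frac{\sqrt{\kappa N}}\sigma+2\sqrt{\frac{\kappa N\ell p}\sigma}\bigg)\le3\sqrt{\frac{\kappa N\ell^2p}\sigma}\le\frac14.$$
Lemma 4 now gives $\omega^*\ge1/(64\kappa^3)$, a contradiction. ∎

### D. Realization by a Gauss-Markov process

The sensor may measure any coordinate of the source, including the target. We make this ineffective by presenting many independent targets at once, so that they must share the budget.

*1) A piecewise constant process.* Set
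$$m=\sigma^{10},\qquad T=2pm+1,\qquad\alpha=2\sigma^4/h.$$
One copy of the process $\mathbf x_t\in\mathbb R^m$ contains $m$ independent replicas of (11). During the first $2pm$ unit intervals, its first coordinate runs through all the views of all the replicas, one per interval, and its other coordinates vanish. During the last interval, $\mathbf x_t=\sigma^2(\mathbf s^1,\dots,\mathbf s^m)$.

Suppose that $\mathcal M$ halts. Use $U_t=e_1e_1^\top\otimes P_j$ whenever a view with index $j$ is present, and $U_t=0$ in the last interval. This gain is admissible. By Lemma 5,
$$J(U)\le2pm\sigma^3+24Nm\sigma^4\le25N\sigma^{14}.\tag{13}$$

Suppose that $\mathcal M$ does not halt, and take any $k$ and any admissible $U$. On each interval before $T-1$, integrate the $k\times k$ block of $U_t$ belonging to the first coordinate, and take the square root. By (4), the observations up to $T-1$ are equivalent to the $m$ static designs obtained in this way. If their criteria are $(d_i,\iota_i)$, then $\mathcal I(U)\ge\sum_i\iota_i$.

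Let $Z$ be the error covariance of all the targets at time $T-1$. Then $Z\preceq\sigma^3I$ and $\operatorname{Tr}Z=k\sum_id_i$. For $t\ge T-1$, put $W=\sigma^4\int_{T-1}^tU_sds$. The error covariance of the targets at time $t$ is
$$Z^{1/2}(I+Z^{1/2}WZ^{1/2})^{-1}Z^{1/2}\succeq Z-ZWZ.$$
The budget gives $\operatorname{Tr}(ZWZ)\le\sigma^{10}k=mk$. Hence $D(U)\ge\sigma^4(\sum_id_i-m)$, and Lemma 5 yields
$$J(U)\ge\sigma^4m(\kappa N-1)\ge(\kappa-1)N\sigma^{14}.\tag{14}$$

*2) Approximation in polynomial dimension.* Write $\mathbf x_t=\Phi(t)\boldsymbol\theta$ with $\boldsymbol\theta$ finite. We have $\|\Phi(t)\|_F^2\le\sigma^{17}$ and $T\le\sigma^{11}$. Consider the Bernstein polynomial
$$\Psi(t)=\mathbb E\,\Phi(T\mathbf j/\nu),\qquad\mathbf j\sim\operatorname{Binomial}(\nu,t/T).$$
Suppose $t$ is at distance at least $\nu^{-1/3}$ from the integers. By Chebyshev's inequality, $T\mathbf j/\nu$ leaves the unit interval containing $t$ with probability at most $T^2\nu^{-1/3}/4$. The remaining values of $t$ have measure at most $2T\nu^{-1/3}$. Therefore
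$$\int_0^T\|\Phi-\Psi\|_F^2\,dt\le4\sigma^{17}\big(T^3/4+2T\big)\nu^{-1/3}\le9\sigma^{50}\nu^{-1/3}.$$
The constant in Lemma 1 is bounded by a universal power of $\sigma$. A degree $\nu$ bounded by such a power thus makes the error bound of that lemma smaller than $1/2$.

The state $(\Psi(t)\boldsymbol\theta,\Psi'(t)\boldsymbol\theta,\dots,\Psi^{(\nu)}(t)\boldsymbol\theta)$ solves a linear equation with constant nilpotent drift. Lemma 2 therefore gives a rational source with $A$ Hurwitz, $B$ nonsingular and
$$n=m(\nu+1)\le\sigma^{c_3},$$
where $c_3$ is universal. It can be chosen so close to $(\mathbf x,0)$ that the error bound of Lemma 1 is smaller than $1$. By (13) and (14), any source this close satisfies
$$J_\infty\le26N\sigma^{14}\ \text{ if }\mathcal M\text{ halts},\qquad J_\infty\ge(\kappa-2)N\sigma^{14}\ \text{ otherwise}.\tag{15}$$

*3) Deciding the halting problem.* For fixed $\mathcal M$, the dimension $n$ grows at most exponentially in $r$. Thus $g(n)=2^{o(r)}$, while $\kappa=2^r$. For large $r$,
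$$\kappa-2>26\,g(n).\tag{16}$$

Enumerate all $r$, $n$ and rational $(A,B,\Sigma)$ with $A$ Hurwitz and $B$ nonsingular, where the initial state is $\Sigma\boldsymbol\theta$. The distance from such a source to $(\mathbf x,0)$ is given by explicit integrals of matrix exponentials, so it is computable. Run these computations in parallel until a candidate satisfies (16) and has a certified error bound smaller than $1$. By the preceding construction, the search terminates whether or not $\mathcal M$ halts.

Apply the supposed algorithm to this instance. By (15) and (16), $\mathcal M$ halts if and only if $\hat J\le26g(n)N\sigma^{14}$. This is impossible, and Theorem 2 follows.

### E. Block lengths and relaxations

**Corollary 1.** Let $g$ and the class of instances be as in Theorem 2.

(i) For every computable positive integer function $K$ of the instance, some instance has $J_k>g(n)J_\infty$ for all $k\le K$.

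(ii) No algorithm lists, for every instance, rational lower bounds on $J_\infty$ whose supremum is at least $J_\infty/g(n)$.

*Proof.* We first check that $J_k$ is computable. For a source, $F_t$ is Hölder continuous of order $1/2$, with a computable constant. Replacing $U$ by its averages on a grid of mesh $\Delta$ preserves admissibility and changes every $\Gamma_t$ by $O(\sqrt\Delta)$ in trace norm. As in Lemma 1, the cost changes by $O(\sqrt\Delta)$, and it is Lipschitz in the finitely many remaining parameters. All constants are computable. A finite search with numerical integration of (2) therefore gives $J_k$ to any accuracy.

If (i) failed, we could approximate $\min_{k\le K}J_k>0$ from above within a factor $2$. If (ii) failed, we could list lower bounds together with converging upper bounds on all the $J_k$, until some upper bound is at most $2g(n)$ times some lower bound. Either procedure contradicts Theorem 2 for the function $2g$. ∎

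**Remark 2.** The gain used in (13) gives each copy a diagonal block of trace at most $1$. Theorem 2 and Corollary 1 therefore remain true if every copy keeps its own budget. In that variant, block-diagonal gains cannot improve on $J_1$. The saving in Corollary 1(i) then comes entirely from measuring linear combinations of independent copies.

## VI. Conclusion and Future Work

We studied finite-horizon minimum-information estimation of many independent copies of a Gauss-Markov process by one linear sensor under a trace budget. The largest saving from joint sensing is of order $n^{1/3}$ when budgets are pooled and unstable sources are allowed. The single-copy value approximates the limiting cost within $2n^{1/3}$, whereas no algorithm achieves a computable factor $n^{o(1)}$.

The best exponent achievable by an algorithm remains open. Our reduction uses unbounded dimension and a nonstationary initial state, so it does not settle the problem for fixed $n$ or for the long-run average cost. We also have not treated the spectral-norm constraint of [3].
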